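# Scheduling Bounded Nonlinear Sensors in Gaussian Noise Beyond the Factor 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a few sensors at each time so as to minimize the conditional entropy of the trajectory of an arbitrary stochastic process, when the measurement noises are independent. Tzoumas, Atanasov, Jadbabaie and Pappas gave an algorithm that loses at most a fraction $1/2$ of the optimal entropy reduction. Later algorithms approach the fraction $1/e$, which is optimal in general. We show that $1/e$ can be beaten for bounded nonlinear sensors in Gaussian noise, at every peak signal-to-noise ratio $\gamma$. Up to an arbitrarily small additive term, our randomized algorithm loses in expectation at most $1/e-e^{-O(\gamma+d)}$ for sensors of dimension at most $d$. If $\gamma<1$, it loses at most $\gamma e^{-\gamma}$ in any dimension. It also beats $1/e$ for any noise under which the likelihood ratios of each sensor are bounded. These factors do not depend on the process, the number of sensors or the horizon, and the number of entropy evaluations is linear in the horizon. For scalar sensors in Gaussian noise, we prove NP-hardness bounds of the same orders as $\gamma\to0$ and as $\gamma\to\infty$.

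## I. Introduction

Tracking, mapping and environmental monitoring all rely on networks that carry more sensors than they can operate at once. Three features make these networks hard to schedule:

- the monitored process may be neither Gaussian nor Markov;
- the sensors respond nonlinearly to the state, and their outputs are noisy;
- the horizon is long, and a separate budget applies at each time.

We therefore consider the following problem, posed in [1] and formalized in Section II.

**Problem 1.** *Given $m$ sensors and $K$ measurement times, choose at most $s_k$ sensors at the $k$-th time so that the measurements leave the least entropy in the states at all $K$ times.*

As in [1], a schedule has *factor* $\lambda$ if it loses at most a fraction $\lambda$ of the optimal entropy reduction, so smaller is better. Tzoumas et al. [1] proved that the entropy is supermodular, and obtained the factor $1/2$ from the greedy analysis of [2]. Continuous greedy attains $1/e$ [3]. The hardness of maximum coverage rules out a smaller constant in general [4], [5]. Subsequent work reached $1/e+\varepsilon$ with a nearly linear or linear number of evaluations [6], [7], deterministically [8], and deterministically with nearly linearly many evaluations [9].

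Smaller factors are known when the objective has curvature bounded away from one [10], or when a constant fraction of the sensors may be active [11], [12]. Both guarantees return to $1/e$ for large redundant networks with small budgets. Determinant methods [13], [14] require linear Gaussian models. We know of no earlier guarantee below $1/e$ that holds for all processes and budgets under a condition on the individual sensors alone.

**Main contributions:**

1. For bounded sensors of bounded dimension in Gaussian noise, we attain a constant factor below $1/e$ at every signal-to-noise ratio. The same holds for sensors with bounded likelihood ratios.
2. For Gaussian noise and peak signal-to-noise ratio $\gamma<1$, we approach the factor $\gamma e^{-\gamma}$. It tends to zero with $\gamma$, however much information the network collects in total.
3. For scalar sensors in Gaussian noise, we prove that factors below $\gamma/2-5\gamma^2/3$, or below $1/e-e^{-\gamma/2}$, are NP-hard to attain.

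**Technical contributions:**

1. *Noise excludes the worst case.* In the worst case for the $1/e$ analysis, the optimal measurements are nearly independent, yet together they make other useful measurements worthless. We prove that noisy sensors cannot behave in this way. The proof compares conditional mutual informations with the squared entries of a single random covariance matrix.
2. *A stronger exchange inequality.* Mutual information is concave in the signal-to-noise ratios of Gaussian channels [16]. We derive from this an inequality between schedules that also accounts for the sensors an optimal schedule drops.

The algorithm is assembled from known tools. It uses non-oblivious search [17] in a stochastic gradient form [18], with capped multiplicative updates [19]. Its preprocessing bounds the marginal gains, as in [20] and [7], and uses the greedy splitting of [21]. The new ingredients are the two properties above and the search weights that exploit them.

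**Notation:** Logarithms are natural, and $[m]=\{1,\dots,m\}$. We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and $|\cdot|$ for cardinality or Euclidean norm. The indicator vector of $S$ is $1_S$, and $\vee$ is the coordinatewise maximum. For $w\in[0,1]^{\mathcal E}$, $R\sim w$ means that $R$ contains each $a\in\mathcal E$ independently with probability $w_a$. Finally, $f(a\mid S)=f(S\cup\{a\})-f(S)$.

## II. Problem Formulation

**System Model.** The batch state $x=(x_1,\dots,x_K)$ has an arbitrary distribution. The state $x_k$ takes values in a set $\mathcal X_k\subseteq\mathbb R^n$.

**Measurement Model.** For $a=(i,k)\in[m]\times[K]$, sensor $i$ reports at time $k$ the vector
$$z_a=g_i(x_k)+v_a .$$

**Assumption 1.** The noises $v_a$ are independent of each other and of $x$, and each $\mathbb I(x;z_a)$ is finite.

We beat $1/e$ under either of the following conditions.

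**Noise Model A (bounded likelihood ratios).** Each $z_a$ has a conditional density with $p_a(y\mid x_k)\le e^{\delta}p_a(y\mid x_k')$ for all $y$ and all $x_k,x_k'\in\mathcal X_k$.

This covers bounded sensors whose noise has a Lipschitz log-density, such as Laplace, logistic or Student noise.

**Noise Model B (bounded signals in Gaussian noise).** Each $v_a\sim\mathcal N(0,\Sigma_a)$ has dimension at most $d$, with $\Sigma_a\succ0$. For some $\gamma>0$,
$$\big|\Sigma_a^{-1/2}\big(g_i(x_k)-g_i(x_k')\big)\big|\le2\sqrt\gamma\qquad\text{for all }a=(i,k)\text{ and }x_k,x_k'\in\mathcal X_k .$$

For a scalar sensor, $\gamma$ bounds the squared half-range of the signal divided by the noise variance.

**Sensor Scheduling Model.** Let $\mathcal E_k=[m]\times\{k\}$ and $\mathcal E=\bigcup_k\mathcal E_k$. Given budgets $s_k\in[m]$, a schedule $S\subseteq\mathcal E$ is *feasible* if $|S\cap\mathcal E_k|\le s_k$ for all $k$. Its measurements are $z_S=(z_a)_{a\in S}$.

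**Problem 1 (formal statement).** Minimize $\mathbb H(x\mid z_S)$ over the feasible schedules $S$.

Let $OPT$ be the optimal cost, and let $MAX=\mathbb H(x)$ be the worst cost. Put
$$f(S)=\mathbb I(x;z_S)=MAX-\mathbb H(x\mid z_S).$$
Fix an optimal schedule $O$, and let $V=f(O)=MAX-OPT$. We use only $f$, so the results can be read in terms of $f$ when $\mathbb H(x)$ is not finite. As in [1], $T$ denotes the time of one exact evaluation of the objective at a subset of $\mathcal E$.

## III. Main Results

Algorithm 1 maintains a fractional schedule $w$. In each round it measures all marginal gains at a randomly thinned copy of $w$, and shifts weight toward the larger gains.

> **Algorithm 1: Approximation algorithm for Problem 1.**
>
> *Input:* $\varepsilon\in(0,1/4]$ and a non-decreasing probability density $\rho$ on $[0,1]$.
>
> 1. Set $L=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and $N=\lceil L(1+\log m)/\varepsilon^2\rceil$. Run Algorithm 2. Set $w_a=s_k/m$ for $a\in\mathcal E_k$.
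> 2. Repeat the following a number of times drawn uniformly from $\{0,\dots,N-1\}$.
>    - Include each of $Z_1,\dots,Z_L$ independently with probability $\varepsilon$, conditioned on including at least one. Let $Z$ be the union of the included sets.
>    - Draw $\tau\sim\rho$ and $R\sim\tau w$. For all $a$, compute $q_a=f(a\mid (R\setminus\{a\})\cup Z)$.
>    - For each $k$ with $W_k>0$ and each $a\in\mathcal E_k$, set
>    $$\tilde w_a=w_a(1+\varepsilon q_a/\omega_a),\qquad w_a\leftarrow\min\{1,\tilde w_ae^{-\theta_k/\omega_a}\},$$
>    where $\theta_k\ge0$ is chosen so that $s_k\le\sum_{a\in\mathcal E_k}w_a\le(1+\varepsilon)s_k$.
> 3. Return the randomized pipage rounding [3] of $(1-2\varepsilon)w+\varepsilon1_{Z_1\cup\dots\cup Z_L}$.

> **Algorithm 2: Greedy splitting (subroutine of Algorithm 1).**
>
> Start with empty sets $Z_1,\dots,Z_L$. For $k=1,\dots,K$:
>
> 1. Repeat $s_k$ times: choose an unassigned $a\in\mathcal E_k$ and an index $j\in[L]$ that maximize $f(a\mid Z_j)$, record this gain as $c_a$, and add $a$ to $Z_j$.
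> 2. Let $W_k$ be the sum of these $s_k$ gains. For each unassigned $a\in\mathcal E_k$, let $c_a$ be the last of them.
> 3. Set $\omega_a=c_a+W_k/s_k$ for all $a\in\mathcal E_k$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *Approximation performance. With the density $\rho$ given below, Algorithm 1 always returns a feasible schedule $S$, and*
$$\mathbb E\big[\mathbb H(x\mid z_S)\big]-OPT\le(\lambda+15\varepsilon)(MAX-OPT), \tag{1}$$
*where the expectation is over the choices of the algorithm, and:*
   - *(i) $\lambda=1/e$ with no further assumption;*
   - *(ii) $\lambda=1/e-10^{-6}e^{-64\delta}$ under Noise Model A;*
   - *(iii) $\lambda=1/e-e^{-C(\gamma+d)}$ under Noise Model B, for an absolute constant $C$;*
   - *(iv) $\lambda=\gamma e^{-\gamma}$ under Noise Model B with $\gamma<1$.*

2. *Time complexity. The evaluations of the objective take time*
$$O\Big(\Big(m\sum_{k=1}^Ks_k+\frac{mK\log(2m)\log(1/\varepsilon)}{\varepsilon^{3}}\Big)T\Big).$$
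*The number of other real arithmetic operations is linear in $K$ and polynomial in $m$ and $1/\varepsilon$.*

The density $\rho$ is proportional to a weight $\tilde\rho$. In cases (i)–(iii),
$$\tilde\rho(\tau)=e^{\tau-1}+\beta\,1_{[1/2,1]}(\tau),\qquad\beta=20(1/e-\lambda). \tag{2}$$
In case (iv), with $\kappa=\gamma/(1-e^{-\gamma})$,
$$\tilde\rho(\tau)=\begin{cases}\gamma e^{\tau-\gamma},&\tau\le\gamma,\\ \kappa\gamma/(1+\gamma-\tau)^2,&\tau>\gamma.\end{cases} \tag{3}$$
Both weights are non-decreasing and have integral at most $2$.

*Approximation quality of Algorithm 1:* Case (i) is the known guarantee, included for completeness. In the other cases, a small enough $\varepsilon$ gives a factor strictly below $1/e$. This $\varepsilon$ depends only on the parameters of the noise model.

The gains in (ii) and (iii) are very small, and we have not optimized them. Their significance is that they are uniform over all processes and all $n,m,K,s_k$. The gain in (iv) is substantial: $\lambda$ is about $0.30$, $0.19$ and $0.09$ for $\gamma=1/2$, $1/4$ and $1/10$. Small $\gamma$ arises under fast sampling, since a sensor that averages white noise over a time slot has $\gamma$ proportional to the slot length.

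These bounds do not follow from curvature. If all $mK$ measurements observe the same fair sign, the last one adds at most $(\log2)/(mK)$. The curvature then tends to one for every fixed $\gamma$.

*Time complexity of Algorithm 1:* The greedy algorithm of [1] examines up to $m$ sensors for each one it selects, so it makes on the order of $m\sum_ks_k$ evaluations. For fixed $\varepsilon$, Algorithm 1 exceeds this by at most a factor $O(\log(2m))$. Unlike the greedy algorithm, it is randomized.

The next result limits how much the dependence on $\gamma$ can be improved.

**Theorem 2.** *Fix $\gamma>0$ and a constant*
$$0\le\lambda<\max\Big\{\frac\gamma2-\frac{5\gamma^2}3,\ \frac1e-e^{-\gamma/2}\Big\}.$$
*It is NP-hard to attain the factor $\lambda$ under Noise Model B, even for scalar sensors and explicitly given finite-state Markov processes.*

Thus the upper and lower bounds are both $\Theta(\gamma)$ as $\gamma\to0$. For scalar sensors, they are both $1/e-e^{-\Theta(\gamma)}$ as $\gamma\to\infty$. Theorem 2 concerns computation on explicit instances; it is not a lower bound on the number of exact evaluations.

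## IV. Conclusion

For bounded sensors of fixed dimension in Gaussian noise, and for sensors with bounded likelihood ratios, Problem 1 admits a constant factor below $1/e$. This holds for every stochastic process, with a number of evaluations linear in the horizon. In Gaussian noise, the factor tends to zero with the signal-to-noise ratio of a single measurement. The exact optimal factor for a given $\gamma$ remains open, as does the need for the dependence on $d$ in case (iii).

## Appendix A: Analysis of Algorithm 1

The function $f$ is non-decreasing and submodular, with $f(\emptyset)=0$ [1], [5]. Let $F(w)=\mathbb E_{R\sim w}f(R)$ be its multilinear extension. By the chain rule and Assumption 1, for $a\ne b$,
$$\partial_aF=\mathbb E_R\,\mathbb I(x;z_a\mid z_{R\setminus\{a\}}),\qquad-\partial_a\partial_bF=\mathbb E_R\,\mathbb I(z_a;z_b\mid z_{R\setminus\{a,b\}}). \tag{4}$$
Also $\partial_a^2F=0$. Hence $F$ is non-decreasing, and concave along non-negative directions.

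**Lemma 1 (Ref. [3]).** *Let $w\in[0,1]^{\mathcal E}$ satisfy $\sum_{a\in\mathcal E_k}w_a\le s_k$ for all $k$. Randomized pipage rounding returns a feasible $S$ with $\mathbb Ef(S)\ge F(w)$, without evaluating $f$.*

For these constraints, the rounding treats each $\mathcal E_k$ separately. By Lemma 1 and concavity, every iterate of Algorithm 1 satisfies
$$F(w)\le(1+\varepsilon)F\big(w/(1+\varepsilon)\big)\le(1+\varepsilon)V .$$

For an iterate $w$ and a set $Z$ as in Step 2, define
$$h(\tau)=F(1_Z\vee\tau w),\qquad D(\tau)=\sum_{a\in O\setminus Z}\partial_aF(1_Z\vee\tau w),\qquad\sigma=h+D-V.$$
The function $h$ is non-decreasing and concave. Since $Z$ is feasible and $f$ is submodular,
$$0\le h(0)\le V,\qquad h(1)-h(0)\le F(w)\le(1+\varepsilon)V. \tag{5}$$
Given $w,Z,\tau$, the means of $\langle q,w\rangle$ and $\langle q,1_O\rangle$ are $h'(\tau)$ and $D(\tau)$. Submodularity gives $V\le f(R\cup Z)+\langle q,1_O\rangle$, so $\sigma\ge0$.

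**Proposition 1.** *Let $w$ be the last iterate, and let $Z$ be a fresh draw as in Step 2. The output $S$ is feasible, and*
$$\mathbb E\int_0^1\rho\,(D-h')\,d\tau\le4\varepsilon V,\qquad\mathbb Ef(S)\ge\mathbb Eh(1)-7\varepsilon V .$$

*Proof.* *Scales.* The greedy choice and submodularity give $f(a\mid Z_j)\le c_a$ for all $a$ and all final sets $Z_j$. Since $Z$ contains some $Z_j$, we have $0\le q_a\le\omega_a$. In particular, times with $W_k=0$ contribute nothing to the sums below.

Within one time step the recorded gains are non-increasing. So any $s_k$ of the numbers $\omega_a$, $a\in\mathcal E_k$, sum to at most $2W_k$. Moreover, $\sum_kW_k=\sum_jf(Z_j)\le LV$.

*Updates.* Put $o=1_O$ and
$$\Psi(w)=\sum_a\omega_a\,(w_a-o_a-o_a\log w_a)\ge0 .$$
Initially, $\Psi\le2(1+\log m)\sum_kW_k\le2\varepsilon^2NV$. By concavity of the logarithm,
$$\Psi(w)-\Psi(\tilde w)\ge\log(1+\varepsilon)\langle q,o\rangle-\varepsilon\langle q,w\rangle .$$
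Let $w^+$ be the next iterate. For $a\in\mathcal E_k$ we have $\omega_a\log(\tilde w_a/w_a^+)\ge\theta_k$, with equality unless $w_a^+=1$. Using $\tilde w_a-w^+_a\ge w^+_a\log(\tilde w_a/w^+_a)$, we get
$$\Psi(\tilde w)-\Psi(w^+)\ge\sum_a(w_a^+-o_a)\,\omega_a\log\frac{\tilde w_a}{w_a^+}\ge\sum_k\theta_k\sum_{a\in\mathcal E_k}(w_a^+-o_a)\ge0 .$$
Sum these inequalities over a run of $N$ rounds, and use $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. Since the algorithm stops at a uniformly random round,
$$\mathbb E\int\rho D\le(1+\varepsilon)\,\mathbb E\int\rho h'+2\varepsilon(1+\varepsilon)V .$$
As $\rho$ is non-decreasing and $h'$ is non-increasing, $\int\rho h'\le\int h'\le(1+\varepsilon)V$. The first claim follows from $3(1+\varepsilon)\le4$.

*Rounding.* The vector $\bar w$ in Step 3 lies in $[0,1]^{\mathcal E}$. Its sum over $\mathcal E_k$ is at most $((1-2\varepsilon)(1+\varepsilon)+\varepsilon)s_k\le s_k$. So Lemma 1 applies.

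By monotonicity, $F(\bar w)$ is at least the mean value of $f$ on the union of independent sets $R\sim(1-2\varepsilon)w$ and $R'\sim\varepsilon1_{Z_1\cup\dots\cup Z_L}$. For each $j$ in turn, replace $R'\cap Z_j$ by a set that equals $Z_j$ with probability $\varepsilon$ and is empty otherwise. By concavity along $1_{Z_j}$, this does not increase the mean. Some $Z_j$ is then included with probability at least $1-\varepsilon$. Hence
$$F(\bar w)\ge(1-\varepsilon)\,\mathbb E_Zh(1-2\varepsilon)\ge(1-3\varepsilon)\,\mathbb E_Zh(1).$$
By (5), $h(1)\le9V/4$, which gives the second claim. ∎

*Proof of Part 2 of Theorem 1.* Algorithm 2 makes $O(m(L+s_k))$ evaluations at time $k$, because each selection changes only one $Z_j$. Each round of Algorithm 1 makes at most $mK+1$ evaluations. This gives the stated count.

It remains to find $\theta_k$. The updated sum over $\mathcal E_k$ is at least $s_k$ at $\theta_k=0$, and at most $(1+\varepsilon)s_k$ at $\theta_k=\varepsilon\max_{\mathcal E_k}\omega_a$. Changing $\theta_k$ by $\frac\varepsilon2\min_{\mathcal E_k}\omega_a$ changes this sum by a factor of at most $1+\varepsilon$. The largest and smallest $\omega_a$ in $\mathcal E_k$ differ by a factor of at most $s_k+1$. So $O(\log(2s_k))$ bisection steps suffice. ∎

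## Appendix B: Noise Excludes the Worst Case

**Definition 1.** The sensors are *$(\Lambda,\eta)$-regular* if, for each $a$, there is a function $\hat z_a$ of $z_a$ such that:

- given $x$, the variable $\hat z_a$ has a density $\ell_a(\cdot\mid x)$ with values in $[1/\Lambda,\Lambda]$, relative to a fixed probability measure $\nu_a$;
- $\mathbb I(x;\hat z_a)\ge(1-\eta)\,\mathbb I(x;z_a)$ for every distribution of $x$ on $\prod_k\mathcal X_k$.

Noise Model A gives $(e^\delta,0)$-regular sensors. Indeed, take $\hat z_a=z_a$, and let $\nu_a$ be its law at one fixed state.

This appendix proves the following statement: either $h$ is nearly flat on $[1/2,1]$, or the inequality $\sigma\ge0$ has slack.

**Proposition 2.** *Let the sensors be $(\Lambda,\eta)$-regular. Put $M=13000\,\Lambda^{64}$, and suppose that $\eta\le1/(80M)$. Then, for every iterate $w$ and every $Z$ as in Step 2,*
$$h(1)-h(1/2)\le\frac V{10}+M\int_0^1\sigma\,d\tau .$$

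Let $\hat f(S)=\mathbb I(x;\hat z_S)$, and let $\hat F$ be its multilinear extension. The identities (4) hold for $\hat F$ as well.

**Lemma 2.** *For every $S$, $(1-\eta)f(S)\le\hat f(S)\le f(S)$.*

*Proof.* The upper bound is data processing. For the lower bound, order $S$ and replace the measurements one at a time. Apply Definition 1 to the conditional law of $x$ given the other measurements. This gives
$$f(S)-\hat f(S)\le\eta\sum_{a\in S}\mathbb I(x;z_a\mid z_{<a},\hat z_{>a})\le\eta\sum_{a\in S}\mathbb I(x;z_a\mid z_{<a})=\eta f(S).$$
The second inequality uses the independence of the measurements given $x$. ∎

**Lemma 3.** *For each point $w'$ of the unit cube, there is a random positive semidefinite matrix $\Gamma$ such that $\Gamma_{aa}\le\Lambda^2$,*
$$\mathbb E\Gamma_{aa}\le2\Lambda^4\,\partial_a\hat F(w'),$$
*and, for $a\neq b$ and $H_{ab}=-\partial_a\partial_b\hat F(w')$,*
$$2\Lambda^{-8}H_{ab}\le\mathbb E\Gamma_{ab}^2\le2\Lambda^8H_{ab}.$$

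*Proof.* Draw $R\sim w'$. For $a\in R$, let $y_a=\hat z_a$. For $a\notin R$, draw $y_a$ independently from $\nu_a$. Let $\mu$ be the posterior of $x$ given $y_R$. Write $\ell_a$ for the function $x\mapsto\ell_a(y_a\mid x)$, and define
$$\psi_a=\begin{cases}\ell_a,&a\notin R,\\1/\ell_a,&a\in R,\end{cases}\qquad\Gamma_{ab}=\operatorname{Cov}_\mu(\psi_a,\psi_b).$$
Thus reweighting $\mu$ by $\psi_a$ adds measurement $a$ if it is absent, and removes it if it is present. The matrix $\Gamma$ is positive semidefinite, and $\Gamma_{aa}\le\Lambda^2$.

We use Taylor's formula in the following form. For $P,Q>0$, there is a $\xi$ between $P$ and $Q$ with
$$P\log(P/Q)-P+Q=(P-Q)^2/(2\xi). \tag{6}$$

*Off-diagonal entries.* Fix $a\ne b$, and let $R_0=R\setminus\{a,b\}$. Condition on $R$ and $y_{R_0}$. Let $\langle\cdot\rangle$ be the posterior mean given $y_{R_0}$, and put $\chi=\langle\ell_a\ell_b\rangle-\langle\ell_a\rangle\langle\ell_b\rangle$. Let $G$ be $1$, $\langle\ell_a\rangle$, $\langle\ell_b\rangle$ or $\langle\ell_a\ell_b\rangle$, according as $R\cap\{a,b\}$ is $\emptyset$, $\{a\}$, $\{b\}$ or $\{a,b\}$.

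In all four cases, Bayes' formula gives $\Gamma_{ab}=\pm\chi/G^2$. For instance, in the second and fourth cases $\Gamma_{ab}$ equals, respectively,
$$\frac{\langle\ell_b\rangle}{G}-\frac1G\cdot\frac{\langle\ell_a\ell_b\rangle}G=-\frac\chi{G^2},\qquad\frac1G-\frac{\langle\ell_b\rangle}G\cdot\frac{\langle\ell_a\rangle}G=\frac\chi{G^2}.$$
The pair $(y_a,y_b)$ has conditional density $G\in[\Lambda^{-2},\Lambda^2]$ relative to $\nu_a\otimes\nu_b$. So the conditional mean of $\Gamma_{ab}^2$ is $\int\chi^2G^{-3}$, which is within a factor $\Lambda^6$ of $\int\chi^2$.

On the other hand, $\mathbb I(\hat z_a;\hat z_b\mid\hat z_{R_0}=y_{R_0})$ is the relative entropy between the densities $\langle\ell_a\ell_b\rangle$ and $\langle\ell_a\rangle\langle\ell_b\rangle$. By (6), twice this quantity is within a factor $\Lambda^2$ of $\int\chi^2$. Averaging and applying (4) gives both bounds on $\mathbb E\Gamma_{ab}^2$.

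*Diagonal entries.* Now take $R_0=R\setminus\{a\}$, and put $Y=\int\langle(\ell_a-\langle\ell_a\rangle)^2\rangle\,d\nu_a$. If $a\notin R$, the conditional mean of $\Gamma_{aa}$ is $Y$. If $a\in R$, it is
$$\int\frac{\big\langle(\ell_a-\langle\ell_a\rangle)^2/\ell_a\big\rangle}{\langle\ell_a\rangle^2}\,d\nu_a\le\Lambda^3Y .$$
By (6), $Y\le2\Lambda\,\mathbb I(x;\hat z_a\mid\hat z_{R_0}=y_{R_0})$. Averaging completes the proof. ∎

The next lemma is a matrix form of the Boas–Bellman extension of Bessel's inequality.

**Lemma 4.** *Let $\Gamma$ be positive semidefinite with diagonal entries at most $\Lambda^2$. For index sets $\mathcal A,\mathcal B$ and weights $w_a\ge0$,*
$$\sum_{a\in\mathcal A,\,b\in\mathcal B}w_a\Gamma_{ab}^2\le\Lambda^2\sum_{a\in\mathcal A}w_a\Gamma_{aa}+\Big(\sum_{a,a'\in\mathcal A}w_aw_{a'}\Gamma_{aa'}^2\Big)^{1/2}\Big(\sum_{b\ne b'\in\mathcal B}\Gamma_{bb'}^2\Big)^{1/2}.$$

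*Proof.* Write $\Gamma$ as the Gram matrix of vectors $r_a$. Let $P=\sum_{a\in\mathcal A}w_ar_ar_a^\top$, and let $U$ have columns $r_b$, $b\in\mathcal B$. The left side is $\operatorname{tr}(PUU^\top)$.

By the polar decomposition, $UU^\top=Q(U^\top U)Q^\top$ for a matrix $Q$ of operator norm at most one. Split $U^\top U$ into its diagonal part and its off-diagonal part $E$. The former contributes at most $\Lambda^2\operatorname{tr}P$ to the trace. The latter contributes at most $\|P\|_F\|E\|_F$. These are the two terms on the right. ∎

*Proof of Proposition 2.* For the analysis, add a copy of each sensor in $O\setminus Z$, with independent noise. Let $O'$ be the set of copies. Lemmas 2 and 3 apply to the enlarged family. Define
$$\Phi(\tau,\alpha)=F\big((1_Z\vee\tau w)+\alpha1_{O'}\big),\qquad\tau,\alpha\in[0,1],$$
and define $\hat\Phi$ from $\hat F$ in the same way. Both functions are non-decreasing and concave in each variable. Below, subscripts denote partial derivatives.

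*Step 1: a differential inequality.* Apply Lemma 4 to the matrix of Lemma 3, with $\mathcal A=\mathcal E\setminus Z$ and $\mathcal B=O'$. Bound the terms with $a=a'$ by $w_a^2\Gamma_{aa}^2\le\Lambda^2w_a\Gamma_{aa}$. Take expectations and use the Cauchy–Schwarz inequality. With $B=\Lambda^{16}$, the result is
$$-\hat\Phi_{\tau\alpha}\le B\,\hat\Phi_\tau+B\sqrt{(\hat\Phi_\tau-\hat\Phi_{\tau\tau})(-\hat\Phi_{\alpha\alpha})}. \tag{7}$$

*Step 2: small slack makes $\hat\Phi$ nearly linear in $\alpha$.* We have $\Phi(\tau,0)=h(\tau)$ and $\Phi(\tau,1)\ge f(Z\cup O')=f(Z\cup O)\ge V$. If $a'$ is the copy of $a$ and $S\subseteq\mathcal E$, then
$$f(a'\mid S)\le f(a'\mid S\setminus\{a\})=f(a\mid S\setminus\{a\}).$$
Hence $\Phi_\alpha(\tau,0)\le D(\tau)$. By concavity, $(1-\alpha)h+\alpha V\le\Phi\le h+\alpha D$. Also, $0\le\hat\Phi\le\Phi\le h(1)+V\le4V$. With Lemma 2, this gives
$$-4\eta V\le\hat\Phi(\tau,\alpha)-(1-\alpha)h(\tau)-\alpha V\le\sigma(\tau). \tag{8}$$
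Put $\tilde\sigma=\sigma+4\eta V$ and $\bar\sigma=\int_0^1\tilde\sigma\,d\tau$.

*Step 3: integration near $\alpha=1$.* By averaging, there is a $\tau_1\in[1/4,1/2]$ such that $\tilde\sigma(\tau_1)+\tilde\sigma(\tau_2)\le4\bar\sigma$, where $\tau_2=\tau_1+1/2$. Let $\Delta=h(\tau_2)-h(\tau_1)$. Concavity gives $\Delta\ge h(1)-h(1/2)$.

Put $p=1/(4B)$, and integrate over the rectangle $[\tau_1,\tau_2]\times[1-2p,1-p]$. By (8),
$$\iint-\hat\Phi_{\tau\alpha}\ge p\Delta-4\bar\sigma,\qquad\iint\hat\Phi_\tau\le p\,(2p\Delta+4\bar\sigma).$$
Since $0\le\hat\Phi\le4V$, concavity gives $\hat\Phi_\tau(\tau_1,\alpha)\le4V/\tau_1\le16V$. Therefore
$$\iint(\hat\Phi_\tau-\hat\Phi_{\tau\tau})\le4pV+16pV=20pV .$$
Next, compare $\hat\Phi_\alpha$ with the slopes of the chords over $[1-3p,1-2p]$ and $[1-p,1]$. By (8),
$$\hat\Phi_\alpha(\tau,1-2p)\le V-h(\tau)+\frac{\tilde\sigma(\tau)}p,\qquad\hat\Phi_\alpha(\tau,1-p)\ge V-h(\tau)-\frac{\tilde\sigma(\tau)}p .$$
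Hence $\iint-\hat\Phi_{\alpha\alpha}\le2\bar\sigma/p$.

Now integrate (7), and apply the Cauchy–Schwarz inequality and these four bounds:
$$p\Delta-4\bar\sigma\le\frac{p\Delta}2+\bar\sigma+B\sqrt{40V\bar\sigma}.$$
Rearranging and using the arithmetic–geometric mean inequality,
$$\Delta\le40B\bar\sigma+8B^2\sqrt{40V\bar\sigma}\le\frac V{20}+(40B+12800B^4)\,\bar\sigma\le\frac V{20}+M\bar\sigma .$$
Finally, $M\bar\sigma=M\int\sigma+4\eta MV\le M\int\sigma+V/20$. ∎

## Appendix C: Gaussian Noise

Assume Noise Model B. After whitening and translating, we may write $z_a=u_a+\zeta_a$, where $\zeta_a$ is standard Gaussian and $u_a$ is a function of $x$. The range of $u_a$ contains $0$ and has diameter at most $2\sqrt\gamma$.

**Lemma 5 (Refs. [15], [16]).** *Let $u$ be a bounded random vector, and let $\zeta$ be an independent standard Gaussian vector. For a positive vector $w$, let $y^w=(\sqrt{w_i}\,u_i+\zeta_i)_i$ and $\Sigma^w=\operatorname{Cov}(u\mid y^w)$. Then*
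$$\partial_i\,\mathbb I(u;y^w)=\tfrac12\mathbb E\,\Sigma^w_{ii},\qquad\partial_i\partial_j\,\mathbb I(u;y^w)=-\tfrac12\mathbb E\,(\Sigma^w_{ij})^2 .$$
*In particular, $\mathbb I(u;y^w)$ is concave in $w$, by the Schur product theorem.*

Since $u$ is bounded, Bayes' formula and dominated convergence extend these quantities continuously to $w\ge0$. Give all coordinates of sensor $a$ the same weight $w_a$, and call the resulting mutual information $J(w)$. Then $J$ is concave, and $J(1_S)=f(S)$. Put
$$\kappa=\frac\gamma{1-e^{-\gamma}},\qquad\kappa'=\frac\gamma{e^\gamma-1}.$$
These constants satisfy $\kappa-\kappa'=\gamma$ and $\kappa'\le1$.

**Lemma 6.** *For every distribution of $x$ on $\prod_k\mathcal X_k$, and all $S\subseteq\mathcal E$ and $a\notin S$,*
$$\partial_aJ(1_S)\le\kappa f(a\mid S),\qquad\partial_aJ(1_{S\cup\{a\}})\ge\kappa'f(a\mid S). \tag{9}$$
*Consequently, for all $S,S'\subseteq\mathcal E$,*
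$$f(S')\le f(S)+\kappa\sum_{a\in S'\setminus S}f(a\mid S)-\kappa'\sum_{a\in S\setminus S'}f(a\mid S\setminus\{a\}). \tag{10}$$

*Proof.* Let $\phi(t)=J(1_S+t1_{\{a\}})$, and let $\Sigma$ be the corresponding posterior covariance of $u_a$. The projection of $u_a$ on any unit vector ranges over an interval of length at most $2\sqrt\gamma$. Hence $\Sigma\preceq\gamma I$. By Lemma 5,
$$-\phi''=\tfrac12\mathbb E\operatorname{tr}\Sigma^2\le\tfrac\gamma2\mathbb E\operatorname{tr}\Sigma=\gamma\phi' .$$
Thus $e^{-\gamma t}\phi'(0)\le\phi'(t)\le e^{\gamma(1-t)}\phi'(1)$ on $[0,1]$. Integrating gives (9).

By concavity, $J(1_{S'})\le J(1_S)+\langle\nabla J(1_S),1_{S'}-1_S\rangle$. Substituting (9) gives (10). ∎

**Lemma 7.** *There is an absolute constant $c$ such that the sensors are $(\Lambda,\eta)$-regular with $\Lambda=e^{5c(\gamma+d)}$ and $\eta\le1/(80\cdot13000\,\Lambda^{64})$.*

*Proof.* Fix a sensor and drop its index. Put $A=2\sqrt\gamma$, so that $|u|\le A$. Let $r=c\sqrt{\gamma+d}$ with $c\ge8$, so that $r\ge4A$ and $r^2\ge2d$. Let $\hat z=z$ if $|z|\le r$, and let $\hat z$ be an erasure symbol otherwise. Let $\nu$ be the law of $\hat z$ when $u=0$.

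*Likelihood ratios.* Put $\ell(y,u)=e^{\langle u,y\rangle-|u|^2/2}$. On the ball $|y|\le r$, the density of $\hat z$ relative to $\nu$ is $\ell(y,u)\in[e^{-2Ar},e^{Ar}]$. At the erasure symbol, it is $\mathbb E[\ell(\zeta,u)\mid|\zeta|>r]$. This is at least $e^{-A^2/2}$, by symmetry and Jensen's inequality.

Beyond $r$, the density of $|\zeta|$ has logarithmic derivative at most $d/r-r\le-r/2$. So, given $|\zeta|>r$, the excess $|\zeta|-r$ is stochastically dominated by an exponential variable of rate $r/2\ge2A$. Hence $\mathbb E[e^{A|\zeta|}\mid|\zeta|>r]\le2e^{Ar}$. All the densities therefore lie in $[1/\Lambda,\Lambda]$.

*Information loss.* Fix any law for $u$ on its range. For a positive function $P$ of $u$, let $\operatorname{Ent}P=\mathbb E[P\log(P/\mathbb EP)]$. Then $0\le\operatorname{Ent}P\le\operatorname{Var}P/\mathbb EP$.

The information $\mathbb I(u;z)$ is the integral of $\operatorname{Ent}\ell(y,\cdot)$ against the standard Gaussian measure. The information $\mathbb I(u;\hat z)$ is at least the part of this integral over $|y|\le r$.

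On the ball $|u|\le A$, the function $\ell(y,\cdot)$ is at least $e^{-A|y|-A^2/2}$, and its Lipschitz constant is at most $(|y|+A)e^{A|y|}$. Also, (9) with $S=\emptyset$ gives $\operatorname{tr}\operatorname{Cov}(u)\le2(1+\gamma)\,\mathbb I(u;z)$. So we may take
$$\eta=2(1+\gamma)\,\mathbb E\Big[(|\zeta|+A)^2e^{3A|\zeta|+A^2/2}\,;\ |\zeta|>r\Big].$$
On the event $|\zeta|>r$, we have $A\le2|\zeta|/c$, $1+\gamma\le|\zeta|^2/c^2$ and $|\zeta|\ge c$. For a large absolute $c$, it follows that
$$\eta\le\mathbb E\big[e^{|\zeta|^2/8};\,|\zeta|>r\big]\le e^{-r^2/8}\,\mathbb Ee^{|\zeta|^2/4}\le2^{d/2}e^{-c^2(\gamma+d)/8}.$$
This exponent is quadratic in $c$, whereas $\Lambda^{64}=e^{320c(\gamma+d)}$. Since $\gamma+d\ge1$, a large enough absolute $c$ gives the claim. ∎

## Appendix D: Proof of Part 1 of Theorem 1

By Proposition 1 and $\int\tilde\rho\le2$, we have $\mathbb E\int\tilde\rho\,(D-h')\le8\varepsilon V$. In each case we deduce that
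$$V-\mathbb Eh(1)\le(\lambda+8\varepsilon)V. \tag{11}$$
The second bound of Proposition 1 then gives $V-\mathbb Ef(S)\le(\lambda+15\varepsilon)V$, which is (1).

*Case (i).* Substitute $D=\sigma+V-h$, and use $(e^{\tau-1}h)'=e^{\tau-1}(h+h')$ and $h(0)\ge0$. This gives
$$\int_0^1e^{\tau-1}(D-h')\,d\tau\ge V-h(1)-\frac Ve+\frac1e\int_0^1\sigma\,d\tau . \tag{12}$$
Since $\sigma\ge0$, (11) follows.

*Cases (ii) and (iii).* Proposition 2 applies, with $\Lambda=e^\delta$ in case (ii) and with the $\Lambda$ of Lemma 7 in case (iii). The constant $\beta$ in (2) satisfies $\beta M\le1/e$. Indeed, $\beta M=0.26$ in case (ii), and a large enough absolute $C$ ensures the bound in case (iii).

Since $D\ge V-h(1)$, Proposition 2 gives
$$\int_{1/2}^1(D-h')\,d\tau\ge\frac{V-h(1)}2-\frac V{10}-M\int_0^1\sigma\,d\tau .$$
Add $\beta$ times this inequality to (12). The coefficient of $\int\sigma$ is non-negative, so
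$$\Big(1+\frac\beta2\Big)\big(V-h(1)\big)\le\Big(\frac1e+\frac\beta{10}\Big)V+\int_0^1\tilde\rho\,(D-h')\,d\tau .$$
For $0\le\beta\le1$, we have $(1/e+\beta/10)/(1+\beta/2)\le1/e-\beta/20=\lambda$. Taking expectations gives (11).

*Case (iv).* Apply (10) with $S=R\cup Z$ and $S'=O\cup Z$, where $R\sim\tau w$. Since $\kappa\ge\kappa'$,
$$V\le f(R\cup Z)+\kappa\sum_{a\in O}q_a-\kappa'\sum_{a\in R}q_a .$$
The gain $q_a$ does not depend on whether $a\in R$. Taking the mean over $R$ therefore gives $V\le h+\kappa D-\kappa'\tau h'$. Moreover, $\kappa-\kappa'\tau=\gamma+\kappa'(1-\tau)\le1+\gamma-\tau$. Hence
$$V-h-(1+\gamma-\tau)h'\le\kappa\,(D-h'). \tag{13}$$

Define the continuous function $\pi$ by $\pi(\tau)=\gamma e^{\tau-\gamma}$ on $[0,\gamma]$ and $\pi(\tau)=\gamma/(1+\gamma-\tau)$ on $[\gamma,1]$. Use $\sigma\ge0$ on the first interval and (13) on the second. On both, with the weight (3),
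$$\big(\pi\,(V-h)\big)'\le\tilde\rho\,(D-h').$$
Since $\pi(0)=\gamma e^{-\gamma}$ and $\pi(1)=1$, integration gives
$$V-h(1)\le\gamma e^{-\gamma}V+\int_0^1\tilde\rho\,(D-h')\,d\tau .$$
Taking expectations gives (11). ∎

## Appendix E: Proof of Theorem 2

Let $P$ be a Poisson variable of mean one. We use the following consequence of the hardness theorem of Barman, Fawzi and Fermé.

**Lemma 8 (Ref. [22]).** *Let $\varphi$ be a bounded, non-decreasing, concave function on $\{0,1,2,\dots\}$ with $\varphi(0)=0<\varphi(1)$. Given sets $T_1,\dots,T_m\subseteq[n_0]$, a budget $s$, and the distribution of a random point $U\in[n_0]$, consider maximizing*
$$G(S)=\mathbb E\,\varphi\big(|\{i\in S:U\in T_i\}|\big)\quad\text{over }|S|\le s .$$
*It is NP-hard to attain any constant fraction of the optimum larger than $\mathbb E\varphi(P)/\varphi(1)$.*

Let $\varphi(j)$ be the mutual information between a fair sign $\xi$ and $j$ observations of $\sqrt\gamma\,\xi$ in independent standard Gaussian noise. This function is at most $\log2$, and it is concave by submodularity. So Lemma 8 applies.

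*The reduction.* Take an instance of Lemma 8, and delete the points that lie in no set. Its optimum $G^*$ is then at least $\varphi(1)/n_0$. Let $x_k=(U,\xi_k)$, where the $\xi_k$ are fair signs independent of each other and of $U$. This is a finite-state Markov process. Use the budgets $s_k=s$, standard Gaussian noise, and the sensors
$$g_i(U,\xi)=\sqrt\gamma\,\xi\,1_{T_i}(U).$$
Noise Model B holds. Let $S_k$ be the set of sensors that a schedule $S$ uses at time $k$. By the chain rule,
$$f(S)=\mathbb I(U;z_S)+\sum_{k=1}^KG(S_k),\qquad0\le\mathbb I(U;z_S)\le\log n_0 .$$
Thus $V\ge KG^*$, and a schedule with factor $\lambda$ satisfies
$$\max_kG(S_k)\ge(1-\lambda)G^*-\frac{\log n_0}K .$$
For $K=n_0^2$, the last term is $o(G^*)$. By Lemma 8, every constant factor $\lambda<1-\mathbb E\varphi(P)/\varphi(1)$ is NP-hard to attain. It remains to bound this threshold.

*Small $\gamma$.* The Gaussian capacity bound gives
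$$2\varphi(j)\le\log(1+\gamma j)\le\gamma j-\frac{\gamma^2j^2}2+\frac{\gamma^3j^3}3 .$$
Hence $2\,\mathbb E\varphi(P)\le\gamma-\gamma^2+5\gamma^3/3$. By (9), $2\varphi(1)\ge\gamma/\kappa=1-e^{-\gamma}\ge\gamma-\gamma^2/2$. So the threshold is at least $\gamma/2-5\gamma^2/3$ whenever this number is positive.

*Large $\gamma$.* We have $\mathbb E\varphi(P)\le(1-1/e)\log2$. The binary entropy of a probability $t$ is at most $2\sqrt{t(1-t)}\log2$. When $t$ is the posterior probability of $\xi=1$ after one observation, the mean of $2\sqrt{t(1-t)}$ is $e^{-\gamma/2}$. Hence $\varphi(1)\ge(1-e^{-\gamma/2})\log2$. The threshold is therefore at least
$$\frac{1/e-e^{-\gamma/2}}{1-e^{-\gamma/2}},$$
which is at least $1/e-e^{-\gamma/2}$ whenever this number is positive. ∎
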